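# A Square-Root Law for Decomposition based Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distance metric learning (DML) from class labels turns $N$ labeled examples into about $N^2/2$ pairwise constraints. Decomposition based methods fit these constraints with a combination of $n$ fixed base metrics, in the expectation that fewer variables need fewer labels. Without margin or norm assumptions, existing theory asks for a number of labels linear in $n$. We prove that the correct order is $\sqrt n$. If some combination of $n$ arbitrary base metrics separates the similar from the dissimilar pairs of a binary task, then classification error $O(\sqrt n\log n/N)$ is achievable, and this is optimal up to the logarithm. More generally, if the best combination has pairwise hinge risk $\eta$, the minimax error is $\min\{\sqrt\eta+\sqrt n/N,\ \eta+n/N\}$ up to one logarithmic factor. A polynomial-time learner attains this rate up to further logarithms. For the eigenvectors of $m$ source metrics in $\mathbb R^d$, the rate on separable tasks is $\sqrt{md}/N$, against $d/N$ for an unrestricted metric. We also determine the rate for $K$ classes, and show that unlabeled data allow the metric itself to be learned from equally few labels.

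## I. Introduction

Image classification and retrieval depend on how two samples are compared, and DML learns this comparison from data. The supervision usually comes from class labels: two examples form a similar pair exactly when their labels agree. Labels are expensive, but each new label creates a constraint with every earlier example.

Luo, Liu, Tao and Xu [1] proposed decomposition based transfer DML for tasks with very few labels. They write the target metric as $\sum_r\theta_ru_ru_r^T$, where the $u_r$ are eigenvectors of $m$ source metrics or random bases. They attribute its success to having $md$ variables instead of $d^2$. Their stability bound does not quantify this effect, which leaves a basic question: *how many labeled examples do $n$ variables cost?*

The usual answer is about $n$. The pairs are dependent, so they are treated as $N/2$ independent pairs, and counting variables gives an error of order $n/N$ at best. This cannot explain any benefit of decomposition. If a positive semi-definite metric and a positive threshold separate the similar from the dissimilar pairs, the two classes have disjoint convex hulls. Indeed, for two distributions with the same mean, the mean squared distance between them is the average of the mean squared distances within them. Learning a halfspace therefore already gives error $O(d/N)$, which is no larger than $md/N$.

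This paper shows that $n$ variables cost only about $\sqrt n$ labels. In this sense all $N^2$ pairs count, although their labels carry only $N$ bits. The base metrics may be arbitrary functions of two samples, and no margin, norm bound or distributional assumption is needed. Up to logarithmic factors, we obtain:

1. the minimax classification error for every $n$, $N$ and level of misspecification (Theorems 1 and 3);
2. a polynomial-time learner that attains it (Theorem 2);
3. the rate $\sqrt{md}/N$ for the base metrics of [1] (Theorem 3);
4. the rate $(K+\min\{n,K\sqrt n\})/N$ for $K$ classes (Theorem 4);
5. the rate $\sqrt n/N$ for learning the metric itself with unlabeled data, and a lower bound $n/N$ without them (Theorem 5).

Section II reviews earlier work. Section III states the upper bounds and the algorithm, Section IV gives lower bounds and consequences, and Section V concludes. All proofs are in the appendices.

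## II. Related Work

### A. Distance metric learning

Generalization bounds for DML have been derived from stability [1], [2] and Rademacher complexity [3]. There are versions for transfer from a source metric [4] and for sparse combinations of base metrics [5]. Guarantees for a classifier built on the learned function appear in [6], [7]. These bounds depend on norms or margins.

Fast rates for pairwise risks [8] are at best linear in the VC dimension divided by $N$. Optimal bounds for contrastive learning [9], [10] count independently drawn comparisons rather than labeled examples. Our separability condition is the strict separation property of [11], imposed on an unknown combination of given functions. To our knowledge, no margin-free bound sublinear in $n$ was known for general base metrics.

### B. Capacity bounds and learning techniques

Lemma 1 is a variant of Forster's rescaling [12] and of the reweighting lemma of Cohen et al. [13], and we prove it by duality. Forster's spectral bound shows only that $n$ base metrics cannot fit all labelings of more than $O(n)$ points. We reach $O(\sqrt n\log n)$ by using hypercontractivity [14].

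Separable labelings form a partial concept class [15], which we learn with the one-inclusion method and shifting [16], [17]. The efficient version of that method in [18] is cubic in the VC dimension and would need about $n^{3/2}$ labels here. Our algorithm instead borrows iterative fitting by the exponential mechanism [19], average leave-one-out stability [20] and smooth boosting [21].

**Notations:** $C$ and $c_0$ are positive absolute constants whose values may change, and $(t)_+=\max\{t,0\}$. For a matrix $B$, $\|B\|$ is its operator norm, $\|B\|_F$ its Frobenius norm, and $B^\circ$ is $B$ with its diagonal set to zero. For a sign vector $\sigma$ and a pair $e=\{i,j\}$, we write $\sigma_e=\sigma_i\sigma_j$.

## III. The Square-Root Law

### A. Problem formulation

A *dictionary* consists of $n$ known measurable functions $b_r:\mathcal X\times\mathcal X\to\mathbb R$, called base metrics. They need not be symmetric or nonnegative. For $\theta\in\mathbb R^n$, let $\rho_\theta=\sum_r\theta_rb_r$. The dictionary of [1] is $b_r(x,x')=(u_r^T(x-x'))^2$.

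A binary task is a distribution $P$ on $\mathcal X\times\{\pm1\}$. For independent examples $Z=(X,Y)$ and $Z'=(X',Y')$, its best pairwise hinge risk is
$$\eta(P)=\inf_{\theta,c}\ \mathbb E\Big(1-YY'\big[c(Z)-\rho_\theta(X,X')\big]\Big)_+ ,\tag{1}$$
where the threshold $c$ is any measurable function.

The task is *separable* if, for some $\theta$ and $c$, almost surely
$$\rho_\theta(X,X')<c(Z)\ \text{ if }Y=Y',\qquad \rho_\theta(X,X')>c(Z)\ \text{ if }Y\ne Y'.\tag{2}$$
A constant $c$ gives the usual pairwise constraints. A varying $c$ gives the weaker relative comparison constraints. Scaling up $(\theta,c)$ shows that every separable task has $\eta(P)=0$, even if it has no positive margin.

A possibly randomized learner receives $N$ independent labeled examples. We write $\mathrm{err}$ for its overall probability of misclassifying a new example.

For points $x_1,\dots,x_L$ and $\sigma\in\{\pm1\}^L$, the empirical counterpart of (1) is the linear program
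$$H(\sigma)=\min_{\theta,c_1,\dots,c_L}\ \sum_{i\ne j}\Big(1-\sigma_i\sigma_j\big[c_i-\rho_\theta(x_i,x_j)\big]\Big)_+ .$$
For $L$ independent examples with their true labels,
$$\mathbb EH(\sigma)\le L^2\eta(P).\tag{3}$$
Let $V$ be the space of all vectors, indexed by unordered pairs, of the form
$$v_{ij}=\tfrac12\big[c_i+c_j-\rho_\theta(x_i,x_j)-\rho_\theta(x_j,x_i)\big].$$
By counting parameters and by convexity of the hinge loss,
$$\dim V\le n+L,\qquad H(\sigma)\ge2\min_{v\in V}\sum_e(1-\sigma_ev_e)_+ .\tag{4}$$

### B. Theoretical analysis

*1) Capacity of a dictionary.* The starting point is an identity that depends only on the unlabeled points.

**Lemma 1.** *Let $E$ be a set of size $M$, let $V\subseteq\mathbb R^E$ be a subspace of dimension at most $D$, and let $\alpha>0$. There are weights $w_e\in[0,1]$ and vectors $a_e\in\mathbb R^E$ such that $\sum_ew_e\ge M-D/\alpha$, $\|a_e\|_2^2\le\alpha$, and*
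$$\sum_{e\in E}w_ev_e\big(z_e-\langle a_e,z\rangle\big)=0\qquad\text{for all }v\in V,\ z\in\mathbb R^E.\tag{5}$$
*With the weaker bound $\|a_e\|_2^2\le3\alpha$, they can be found by a linear program of size polynomial in $M$.*

If $z=(\sigma_e)$ and all the numbers $\langle a_e,z\rangle$ are small, then (5) certifies that no $v\in V$ fits $\sigma$. For random labels these numbers are quadratic polynomials of small variance, which gives the next lemma.

**Lemma 2.** *Let $E$ be a set of $M\ge1$ pairs from a finite set $S$, and let $V\subseteq\mathbb R^E$ have dimension at most $D$. At least $7/8$ of all $\sigma\in\{\pm1\}^S$ satisfy*
$$\min_{v\in V}\sum_{e\in E}(1-\sigma_ev_e)_+\ \ge\ \frac{M-30D\ln^2(8M)}3 .$$

Consequently, the labelings with small hinge loss cannot shatter many points.

**Lemma 3.** *For any $L$ points and $t\ge0$, the family $\{\sigma:H(\sigma)\le t\}$ has VC dimension at most*
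$$C\min\big\{\sqrt t+\sqrt n\ln(2n),\ \ t/L+n\big\}.$$

*2) Classification error bound.* The main result follows.

**Theorem 1.** *For every dictionary of $n$ base metrics there is a learner such that, for every binary task $P$ and every $N\ge1$,*
$$\mathrm{err}\le C\min\left\{\sqrt{\eta(P)}+\frac{\sqrt n\,\ln(2n)}N,\ \ \eta(P)+\frac nN\right\}.$$
*In particular, $O(\sqrt n\ln(2n)/\varepsilon)$ labeled examples give error $\varepsilon$ on every separable task.*

The learner does not need to know $\eta(P)$. The proofs are in Appendices A and B.

### C. Optimization procedure

The learner of Theorem 1 examines all labelings of the sample. We now replace it with an efficient one. Let $k\ge3$ be the least integer with
$$k\ge10^4\tau^2\sqrt{n+k},\qquad\text{where }\tau=10^5\ln k.\tag{6}$$
Then $k=O(\sqrt n\ln^2(2n))$. Put
$$\kappa=10^4\tau^2,\qquad T=\lfloor10^3k/\tau^2\rfloor+1,\qquad\alpha=20(n+k)/k^2 .$$

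Algorithm 1 fits a vector $p$ to the labels and a matrix $B$ to the pairwise products of the residuals. Lemma 1 supplies directions of improvement. The random choice among them makes the result insensitive to a typical single label.

---

**Algorithm 1.** *Input:* $k$ points and $z\in[-1,1]^k$. Start with $p=0\in\mathbb R^k$ and $B=0\in\mathbb R^{k\times k}$. Repeat at most $T$ times:

1. Let $\mathcal I=\{i:|p_i|\le1/4\}$. If $|\mathcal I|<k/2$, stop.
2. Form a list $\mathcal Q$ of symmetric matrices of Frobenius norm at most 1.
   - If $\|B\|>20\tau^2$, take a unit eigenvector $u$ of $B$ whose eigenvalue $\lambda$ has $|\lambda|=\|B\|$. Set $\mathcal Q=\{-\mathrm{sgn}(\lambda)uu^T\}$.
   - Otherwise let $E$ be the set of pairs $\{i,j\}\subseteq\mathcal I$ with $|B_{ij}|\le1/4$. Solve the linear program of Lemma 1 for $V$ restricted to $E$. Let $Q_e$ be the symmetric matrix with entries $a_e/\sqrt{6\alpha}$ on $E$ and zero elsewhere. Set $\mathcal Q=\{\pm Q_e:e\in E\}$.
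3. Let $\mathcal U$ contain, with both signs, the standard basis vectors and orthonormal eigenbases of $Q$ and $Q^\circ$ for every $Q\in\mathcal Q$.
4. Put $\xi=z-p$ and $R=(\xi\xi^T)^\circ-B$. Define the scores
$$f_u=\langle u,\xi\rangle,\qquad f_Q=\mathrm{median}\{0,\ \langle Q,R\rangle/(8\tau),\ 2\tau\}.$$
Select a member of $\mathcal U\cup\mathcal Q$ with probability proportional to $\exp(f)$.
5. If $Q$ is selected, add $\tau^2Q$ to $B$. If $u$ is selected, add $\tau J^{-1}u$ to $p$, where $J=I-2B^\circ/\kappa$.

*Output:* $\hat p$, obtained by clipping the entries of $p$ to $[-1,1]$.

---

Solutions of linear programs and eigenbases are chosen by fixed rules. To predict at $x$ from $k-1$ labeled examples, insert $x$ at a uniformly random position $i$. Run Algorithm 1 with $z_i=0$ and with the known labels elsewhere, and return $h(x)=\hat p_i$.

**Lemma 4.** *If $\eta(P)\le10^{-6}$, then $\mathbb E[Yh(X)]\ge1/200$.*

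Boosting this predictor recovers the whole rate.

**Theorem 2.** *For every dictionary and $N\ge2$ there is a learner such that, on every binary task,*
$$\mathrm{err}\le C\min\left\{\sqrt{\eta(P)}+\frac{\sqrt n\,\ln^2(2n)\ln^2N}N,\ \ \eta(P)+\frac{n\ln N}N\right\}.$$
*Training and prediction use $\mathrm{poly}(n,N)$ evaluations of base metrics, elementary real operations, and linear programs and eigendecompositions of polynomial size.*

The proofs are in Appendices C and D.

## IV. Lower Bounds and Consequences

### A. Source eigenvectors and random bases

Theorem 1 is tight up to its logarithm even for rank-one base metrics, nonnegative coefficients and constant thresholds.

**Theorem 3.**

*(a) Let $d\ge2$ and $1\le m\le d$. For almost every $m$-tuple of orthonormal bases of $\mathbb R^d$, the $md$ base metrics $(u_r^T(x-x'))^2$ have the following property. For every nonempty open $\Theta\subseteq(0,\infty)^{md}$, every $N$ and every learner, some task separated by a $\theta\in\Theta$ with threshold 1 has*
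$$\mathrm{err}\ge c_0\min\{1,\sqrt{md}/N\}.$$

*(b) Let $b_r(x,x')=(x_r-x'_r)^2$ on $\mathbb R^n$. For every $\eta\in[0,1]$, every $N$ and every learner, some task with $\eta(P)\le\eta$ has*
$$\mathrm{err}\ge c_0\min\{1,\ \sqrt\eta+\sqrt n/N,\ \eta+n/N\}.$$

**Remark 1.** The case $m=d$ shows that an unrestricted metric has rate $d/N$. Thus, when the decomposition of [1] can separate the target task, it divides the required number of labels by $\sqrt{d/m}$, up to a logarithm. Since $\Theta$ is arbitrary, closeness to a known positive combination gives no further worst-case gain without a margin.

### B. Multi-class tasks

Definition (2) applies unchanged to labels in $\{1,\dots,K\}$.

**Theorem 4.** *Let $K\ge2$ and $\Gamma=K+\min\{n,K\sqrt n\}$. Every dictionary of size $n$ has a learner with $\mathrm{err}\le C\,\Gamma\ln^3(2N)/N$ on all separable tasks. For some dictionary of size $n$, every learner has $\mathrm{err}\ge c_0\min\{1,\Gamma/N\}$ on some separable task.*

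The square-root gain therefore persists until there are about $\sqrt n$ classes.

### C. Learning the metric itself

For a constant threshold $c$, the *pair error* of $(\theta,c)$ is $\Pr\{YY'[c-\rho_\theta(X,X')]\le0\}$.

**Theorem 5.** *Consider binary tasks that are separable with a constant threshold.*

*(a) For every dictionary, $N$ labeled and $2U$ unlabeled examples suffice to output $(\theta,c)$ with expected pair error at most*
$$C\left(\frac{\sqrt n\ln(2n)}N+\frac{n\ln(2U)}U\right).$$

*(b) For some dictionary, every rule that outputs $(\theta,c)$ from the labeled examples alone has expected pair error at least $\frac18\min\{1,n/N\}$ on some such task.*

**Remark 2.** By (b), no sharper stability or uniform convergence analysis of the pair error of a supervised metric learner could give the square-root law for general dictionaries.

Theorems 3–5 are proved in Appendices E–G.

## V. Conclusion and Discussion

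Decomposition based DML rests on the idea that fewer variables need fewer labels. We have determined this relation up to logarithms. Two conclusions follow: 1) on separable binary tasks the number of labels grows as the square root of the number of base metrics, and this is attainable in polynomial time; 2) in the worst case the gain disappears once $\sqrt\eta$ exceeds $n/N$ or the number of classes exceeds $\sqrt n$.

The rates are attained by the learners given here, and we make no such claim for the algorithm of [1]. The constants in Algorithm 1 are far from practical. It remains open whether the logarithm in Theorem 1 is necessary, and whether sparse combinations obey a similar law in their number of nonzero coefficients.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal C$ be the compact convex set of pairs $(w,G)$, where $w\in[0,1]^E$ and $G$ is an $E\times E$ matrix whose rows satisfy $\|G_e\|_2\le\sqrt\alpha\,w_e$. Let $\mathcal W$ be the space of $E\times E$ matrices with all columns in $V$. Put
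$$\Phi(w,G;W)=\sum_ew_e+\langle W,G-\mathrm{diag}(w)\rangle .$$
For $W\in\mathcal W$ with rows $W_e$,
$$\max_{\mathcal C}\Phi=\sum_e\big(1-W_{ee}+\sqrt\alpha\|W_e\|_2\big)_+\ge M-|F|,$$
where $F=\{e:W_{ee}>\sqrt\alpha\|W_e\|_2\}$.

Normalize the rows in $F$ to unit length and keep only the $F\times F$ submatrix. It has rank at most $D$, trace at least $\sqrt\alpha|F|$, and squared Frobenius norm at most $|F|$. Every square matrix satisfies $(\mathrm{tr}\,A)^2\le\mathrm{rank}(A)\|A\|_F^2$, so $|F|\le D/\alpha$.

Since $\Phi$ is affine in each argument and $\mathcal C$ is compact, the minimax theorem gives $(w,G)\in\mathcal C$ with $\inf_{\mathcal W}\Phi\ge M-D/\alpha$. The infimum is finite only if $G-\mathrm{diag}(w)$ is orthogonal to $\mathcal W$, and it then equals $\sum_ew_e$. Set $a_e=G_e/w_e$, with $a_e=0$ if $w_e=0$. Orthogonality to $W=vz^T$ is (5).

For the computation, let $\zeta$ be uniform on a four-wise independent family of $O(M^2)$ sign vectors. Hölder's inequality and $\mathbb E\langle g,\zeta\rangle^4\le3\|g\|_2^4$ give
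$$\|g\|_2/\sqrt3\le\mathbb E|\langle g,\zeta\rangle|\le\|g\|_2 .$$
Maximize $\sum_ew_e$ subject to $w\in[0,1]^E$, the orthogonality conditions, and $\mathbb E|\langle G_e,\zeta\rangle|\le\sqrt\alpha\,w_e$. This is a linear program of polynomial size. The pair found above is feasible, and every feasible pair has $\|a_e\|_2^2\le3\alpha$. ∎

*Proof of Lemma 2.* Let $q=\ln(8M)\ge2$, and apply Lemma 1 with $\alpha=1/(30q^2)$. For uniform $\sigma$, put $g_e=\sum_{e'}(a_e)_{e'}\sigma_{e'}$. The functions $\sigma_{e'}$ are orthonormal, so $\mathbb Eg_e^2\le\alpha$.

Every polynomial $g$ of degree two in independent uniform signs satisfies $\|g\|_{L_q}\le(q-1)\|g\|_{L_2}$ [14, Thm. 9.21]. Hence
$$\Pr\{|g_e|>1/2\}\le(2q\sqrt\alpha)^q\le\exp(-q)=\frac1{8M}.$$
With probability at least $7/8$, all $|g_e|\le1/2$. In that case $\lambda_e=\frac23w_e(1-\sigma_eg_e)$ lies in $[w_e/3,1]$, and (5) gives $\sum_e\lambda_e\sigma_ev_e=0$ for all $v\in V$. Therefore
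$$\sum_e(1-\sigma_ev_e)_+\ge\sum_e\lambda_e(1-\sigma_ev_e)=\sum_e\lambda_e .\tag{7}$$
The right side is at least $(M-30Dq^2)/3$. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Let $S$ be a shattered set of size $s\ge2$. Every labeling of $S$ has hinge loss at most $t$ on the ordered pairs within $S$. Applying (4) and Lemma 2 to these $s$ points gives
$$s(s-1)\le3t+60(n+s)\ln^2(4s^2).$$
Thus $s\le C\sqrt t$, or $s\le C\ln^2(2s)$, or $s\le C\sqrt n\ln(2s)$. Each case implies the first bound.

For the second bound, extend each labeling of $S$ to a $\sigma$ with $H(\sigma)\le t$, and fix its minimizer. For at least half of the indices $i$, the terms of $H$ with first index $i$ sum to at most $2t/L$. Some single $i$ therefore has this property for at least $2^{s-1}$ labelings of $S$.

Each of these labelings differs in at most $2t/L+1$ places from
$$j\mapsto\mathrm{sgn}\big(\sigma_i[c_i-\rho_\theta(x_i,x_j)]\big).$$
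These are signs of functions from a linear space of dimension at most $n+1$, so they form a class of VC dimension at most $n+1$. If $s>20\max\{n+1,\,2t/L+1\}$, Sauer's lemma gives
$$2^{s-1}\le\Big(\sum_{l\le s/20}\binom sl\Big)^2\le2^{0.6s},$$
which is impossible. ∎

*Proof of Theorem 1.* Fix $L=N+1$ points. Let $\nu(\sigma)$ be the VC dimension of $\{\sigma':H(\sigma')\le H(\sigma)\}$. We first orient the edges of the cube $\{\pm1\}^L$ so that each $\sigma$ has out-degree at most $\nu(\sigma)$.

By Hall's theorem, applied to the edges and $\nu(\sigma)$ copies of each vertex, it suffices to show that every vertex set $F$ spans at most $\sum_{\sigma\in F}\nu(\sigma)$ edges. List $F$ as $\sigma^1,\sigma^2,\dots$ in nondecreasing order of $H$, and let $F_j$ contain the first $j$ members.

A down-shift in coordinate $i$ moves each member of a set to its lower neighbor in direction $i$, if that neighbor is vacant. It preserves cardinality, does not increase VC dimension, and does not decrease the number of edges spanned [17]. It also preserves inclusion: the shifted set contains the lower end of an edge in direction $i$ exactly when the original meets that edge, and the upper end exactly when the original contains both ends.

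Apply the same shifts to all $F_j$ until all are closed downward. This gives nested sets $F_j^*$ of size $j$. The one element of $F_j^*\setminus F_{j-1}^*$ has at most $\nu(\sigma^j)$ positive coordinates, since $F_j^*$ shatters those coordinates. The number of edges in a downward closed set is the total number of positive coordinates of its members. Hall's condition follows.

The learner inserts the test point at a uniformly random position. It takes the first valid orientation, in a fixed order, for the resulting unlabeled sequence. The two possible completions of the labels form an edge, and it predicts according to the head of that edge.

The completed sequence is i.i.d. and independent of the position, so $\mathrm{err}\le\mathbb E\nu(\sigma)/L$. Lemma 3, (3) and Jensen's inequality finish the proof. ∎

## Appendix C: Proof of Lemma 4

For every input, $\|B\|\le21\tau^2$ throughout. Indeed, an update has norm at most $\tau^2$, and when $\|B\|>20\tau^2$ it only shrinks an eigenvalue. Thus $\|B^\circ\|\le42\tau^2$ and $\|J-I\|\le0.01$. Also $|\mathcal Q|\le k^2$ and $|\mathcal U|+|\mathcal Q|\le k^4$. The state and both lists depend on $z$ only through the earlier selections.

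*Step 1: the algorithm fits the labels.* Suppose $z=\sigma$ and $H(\sigma)\le k^2/200$. Define
$$\Psi=\kappa\,\xi^TJ\xi+\|B\|_F^2=\kappa\|\xi\|_2^2-2\langle B,(\xi\xi^T)^\circ\rangle+\|B\|_F^2 .$$
This is nonnegative and initially equals $\kappa k$. We claim that if $\Psi\le\kappa k$ and the algorithm has not stopped, then some score is at least $2\tau$. We may assume that $|f_u|<2\tau$ for all $u\in\mathcal U$, and must find $Q\in\mathcal Q$ with $\langle Q,R\rangle\ge16\tau^2$.

If $\|B\|>20\tau^2$, the single matrix in $\mathcal Q$ satisfies
$$\langle Q,R\rangle=|\lambda|-\mathrm{sgn}(\lambda)\Big(\langle u,\xi\rangle^2-\sum_iu_i^2\xi_i^2\Big)\ge16\tau^2,$$
because both terms in the parentheses lie in $[0,4\tau^2]$.

Otherwise, $\|B\|_F^2\le\kappa k$ shows that at most $8\kappa k$ pairs have $|B_{ij}|>1/4$. By (6), $k\ge10^8\tau^4$, so
$$|E|\ge\frac{k^2}8-\frac k4-8\kappa k\ge\frac{k^2}{10},\qquad\sum_ew_e\ge\frac{k^2}{20}.$$
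For $i\in\mathcal I$ we have $\sigma_i\xi_i\in[\frac34,\frac54]$, and hence $\sigma_eR_e\in[\frac5{16},\frac{29}{16}]$ on $E$.

Write $R_E=(R_e)_{e\in E}$, and suppose that all $|\langle a_e,R_E\rangle|\le1/8$. Then
$$\lambda_e=\tfrac12w_e\sigma_e\big(R_e-\langle a_e,R_E\rangle\big)\in\big[\tfrac3{32}w_e,\,1\big].$$
By (5), inequality (7) holds for these $\lambda_e$. With (4) it gives $H(\sigma)\ge3k^2/320$, a contradiction. So for some $e$,
$$|\langle Q_e,R\rangle|>\frac1{4\sqrt{6\alpha}}\ge\frac k{44\sqrt{n+k}}\ge16\tau^2 .$$
This proves the claim.

Except with probability $Tk^4\exp(-\tau)\le10^{-4}$, every selected score is within $\tau$ of the largest score. Consider such a run. While $\Psi\le\kappa k$, the selected score is at least $\tau$. Selecting $Q$ then changes $\Psi$ by
$$-2\tau^2\langle Q,R\rangle+\tau^4\|Q\|_F^2\le-15\tau^4,$$
and selecting $u$ changes it by
$$\kappa\big(-2\tau\langle u,\xi\rangle+\tau^2u^TJ^{-1}u\big)\le-0.9\kappa\tau^2 .$$
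By induction, every update lowers $\Psi$ by at least $10\tau^4$. Since $10\tau^4T>\kappa k$, the run must stop in line 1.

At that time $\|\hat p\|_2^2\ge k/32$ and $\|\sigma-\hat p\|_2^2\le\|\xi\|_2^2\le k/0.99$. Therefore
$$2\langle\sigma,\hat p\rangle=k+\|\hat p\|_2^2-\|\sigma-\hat p\|_2^2\ge0.02k .$$
Including the exceptional runs, $\mathbb E\langle\sigma,\hat p\rangle\ge0.009k$.

*Step 2: a single label has little influence.* Let $\sigma^{(i)}$ be $\sigma$ with entry $i$ replaced by zero. Fix the earlier selections, and let $\pi$ and $\pi^{(i)}$ be the laws of the next selection under the two inputs. Write $\Delta_{a,i}$ for the change in the score of candidate $a$, and $\phi(t)=\exp(t)-1-t$. Then
$$\mathrm{KL}(\pi\|\pi^{(i)})=\ln\mathbb E_\pi\exp(\Delta_{a,i})-\mathbb E_\pi\Delta_{a,i}\le\mathbb E_\pi\phi(\Delta_{a,i}).$$
We have $\phi(t)\le t^2$ on $[-1,1]$, and $\sum_i\Delta_{u,i}^2=1$ for each $u\in\mathcal U$. For the matrices there are two cases, with $\xi=\sigma-p$.

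- If all $f_u\le4\tau$, expanding in the eigenbasis of $Q^\circ$ gives $\|Q^\circ\xi\|_2\le4\tau$. Since $Q^\circ$ has zero diagonal, $|\Delta_{Q,i}|\le|(Q^\circ\xi)_i|/(4\tau)$. Hence $\sum_i\Delta_{Q,i}^2\le1$.
- If some $f_u>4\tau$, then $\pi(Q)\le\exp(f_Q-4\tau)$. Matrix scores lie in $[0,2\tau]$, so $\pi(Q)\phi(\Delta_{Q,i})\le(1+2\tau)\exp(-2\tau)$. The sum over all $Q$ and $i$ is at most 1.

In both cases $\sum_i\mathrm{KL}(\pi\|\pi^{(i)})\le2$. By the chain rule, the corresponding sum for entire runs is at most $2T$. Pinsker's and Jensen's inequalities give
$$\frac1k\sum_i\big|\mathbb E\hat p_i(\sigma)-\mathbb E\hat p_i(\sigma^{(i)})\big|\le\sqrt{4T/k}\le10^{-3}.$$

*Step 3: prediction.* For $k$ independent examples,
$$\mathbb E[Yh(X)]=\mathbb E\,\frac1k\sum_i\sigma_i\hat p_i(\sigma^{(i)}).$$
By Steps 1 and 2, the expectation conditional on the examples is at least $0.008$ when $H(\sigma)\le k^2/200$. It is always at least $-1$. By (3) and Markov's inequality, the condition fails with probability at most $2\cdot10^{-4}$. The lemma follows. ∎

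## Appendix D: Proof of Theorem 2

Compute $\hat H=H(y_1,\dots,y_N)$ and a minimizer $(\theta,c_1,\dots,c_N)$. We construct two classifiers.

*First classifier.* Put $j=\lfloor10^3\sqrt{\hat H}\rfloor+1$. If $j>N$, any classifier satisfies (8) below, so assume $j\le N$.

Regard the sample indices as points, with the base metrics inherited from the examples. A test point receives a new index. Add one base metric, the indicator that two indices are equal, and define $k$ by (6) for this dictionary. A large negative coefficient on the new base metric removes all loss on equal indices. Hence every distribution $\mu$ in
$$\mathcal M=\{\mu:\mu_i\le1/j\text{ for all }i\}$$
has $\eta(\mu)\le\hat H/j^2\le10^{-6}$.

A *trial* draws $k-1$ indices from $\mu$ and fixes a fresh random seed for the predictor of Lemma 4. With probability at least $1/400$, the resulting function $h$ satisfies $\sum_i\mu_iy_ih(i)\ge1/400$. This condition can be checked.

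Exponential weights with entropic projection onto $\mathcal M$ [21] chooses $\mu^1,\dots,\mu^{T'}\in\mathcal M$ online so that, for any $\ell^t\in[-1,1]^N$,
$$\sum_t\langle\mu^t,\ell^t\rangle\le\min_{\mu\in\mathcal M}\sum_t\langle\mu,\ell^t\rangle+2\sqrt{T'\ln N}.$$
Take $T'=\lfloor800^2\ln N\rfloor+1$. In round $t$, run $C\ln N$ trials for $\mu^t$, keep a successful $h_t$, and set $\ell_i^t=y_ih_t(i)$. All rounds succeed with probability at least $1-1/N$; otherwise use any classifier.

On success, $y_i\sum_th_t(i)$ has positive average over every set of $j$ indices. Thus $g_1=\mathrm{sgn}\sum_th_t$ makes fewer than $j$ training errors.

Draw all seeds in advance and condition on them. Then $g_1$ is determined by a list of $s=(k-1)T'$ indices, the examples at those indices, and $T'$ trial numbers. There are at most $N^s(C\ln N)^{T'}$ choices of indices and trial numbers. For each fixed choice, the other examples are independent of the classifier. The multiplicative Chernoff bound and a union bound give, with total probability at least $1-2/N$,
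$$\Pr\{g_1(X)\ne Y\}\le C\,\frac{\sqrt{\hat H}+s\ln N}N .\tag{8}$$
This is trivial if $s>N/2$.

*Second classifier.* Choose $i$ so that the terms of $\hat H$ with first index $i$ sum to at most $\hat H/N$. Then
$$g_2(x)=\mathrm{sgn}\big(y_i[c_i-\rho_\theta(x_i,x)]\big)$$
misclassifies at most $\hat H/N$ of the other examples.

We use the relative deviation bound [22, Sec. 5.1]. For a class of events of VC dimension $\nu\ge1$ and $U$ independent observations, with probability at least $1-\delta$ every event $A$ in the class satisfies
$$\Pr(A)\le2\widehat{\Pr}(A)+C\,\frac{\nu\ln(2U)+\ln(1/\delta)}U,\tag{9}$$
where $\widehat{\Pr}$ is the empirical frequency. Apply this conditionally on each possible $x_i$, with $\nu=n+1$ and $\delta=N^{-2}$. With probability at least $1-1/N$,
$$\Pr\{g_2(X)\ne Y\}\le C\Big(\frac{\hat H}{N^2}+\frac{n\ln N}N\Big).\tag{10}$$

Return the classifier whose bound, (8) or (10), is smaller. Taking expectations and using (3) proves the theorem. ∎

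## Appendix E: Proof of Theorem 3

We use a standard argument. Give mass $1-\varepsilon$ to a point with a fixed label. Give mass $\varepsilon/q$ to each of $q$ *free* points, and let each receive one of two labels by an independent fair coin. A free point is absent from the sample with probability at least $1-N\varepsilon/q$, and is then misclassified with probability at least $1/2$. So for every learner, some labeling has
$$\mathrm{err}\ge\varepsilon/4\qquad\text{whenever }\varepsilon\le\min\{1,q/(2N)\}.\tag{11}$$

*(a)* Let $l=\lfloor d/2\rfloor$ and $q=\min\{l,\lfloor\sqrt{ml}\rfloor\}\ge\sqrt{md}/4$. Let $\bar u_r$ consist of the first $q$ coordinates of $u_r$. We claim that, for almost all bases, the matrices $\bar u_r\bar u_r^T$ span the symmetric $q\times q$ matrices.

Since $q(q+1)/2\le ml$, there are $ml$ vectors in $\mathbb R^q$ whose outer products span that space. Arrange them in $m$ blocks $G$ of size $q\times l$, scaled so that $\|G\|<1$. Stacking $G$, $(I-G^TG)^{1/2}$ and $d-q-l$ zero rows gives $l$ orthonormal columns. These extend to a basis of either orientation. Thus, on each connected component of $O(d)^m$, some minor certifying the spanning property is a nonzero analytic function. Its zero set has measure zero, which proves the claim.

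Fix $\theta^0\in\Theta$. Its metric is positive definite, so the span of the first $q$ coordinate vectors contains a simplex $x_0,\dots,x_q$ with $\rho_{\theta^0}(x_i,x_j)=1$ for $i\ne j$. The squared edge lengths of a simplex are linear coordinates on the symmetric $q\times q$ matrices.

By the claim, for small $\delta>0$ and every labeling $\sigma$, some $\theta\in\Theta$ has $\rho_\theta(x_i,x_j)=1-\delta\sigma_i\sigma_j$ for all $i\ne j$. Every labeling is therefore separable with threshold 1, and (11) applies.

*(b)* We prove three lower bounds.

First, part (a) with $m=1$, $d=n$ and a rotation gives $c_0\min\{1,\sqrt n/N\}$. For $n=1$, use the two points $0$ and $1$.

Second, take a single point whose label is flipped with probability $\eta/4$. Every learner has error at least $\eta/4$, while $\theta=0$ and $c=1$ have hinge risk at most $\eta$.

Third, label the origin $+1$ and let the $n$ standard basis vectors be free. Take $c=1$. Let $\theta_r=0$ if the $r$th vector has label $+1$, and $\theta_r=2$ otherwise. The loss vanishes on pairs involving the origin and is at most 4 elsewhere, so $\eta(P)\le4\varepsilon^2$. With $\varepsilon=\frac12\min\{\sqrt\eta,n/N\}$, (11) gives error at least $\frac18\min\{\sqrt\eta,n/N\}$.

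Finally, the minimum in the theorem is at most
$$\min\{1,\sqrt n/N\}+\eta+\min\{\sqrt\eta,n/N\}.\qquad∎$$

## Appendix F: Proof of Theorem 4

*Upper bound.* We may assume $K\le N$. Insert the test point at a uniformly random position in a sequence of $L=N+1$ points. Let $F$ be the set of labelings that satisfy (2) on all pairs $i\ne j$ for some $\theta,c_1,\dots,c_L$. The true labeling lies in $F$ almost surely.

Predict by plurality among the members of $F$ that agree with the labels at earlier positions. Along the sequence, each mistake at least halves this set. Hence $\mathrm{err}\le\mathbb E\log_2|F|/L$, and it remains to bound $|F|$.

Suppose $K\le\sqrt n$. Let $s$ be the largest number of points that can each be assigned two distinct labels so that all $2^s$ choices occur in $F$. Natarajan's lemma gives $|F|\le(LK^2)^s$ [23, Lemma 29.4].

Group these $s$ points by their two labels, and let $E$ be the set of pairs within groups. There are at most $K^2/2$ groups, so $|E|\ge s^2/K^2-s/2$. Encode the smaller label by $-1$ and the larger by $+1$. A pair $e\in E$ is similar exactly when $\sigma_e=1$, so every $\sigma$ has zero hinge loss on $E$ after scaling. Lemma 2 gives
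$$s^2/K^2-s/2\le30(n+s)\ln^2(4L^2).$$
Thus $s\le CK\sqrt n\ln^2(2N)$, as required.

Suppose $K>\sqrt n$. The at most $L^3$ linear forms $\rho_\theta(x_i,x_j)-\rho_\theta(x_i,x_l)$ have at most $(2L^3+1)^n$ sign patterns. Given the pattern, a nonempty class is determined by one member and its size, since it consists of that member and its nearest points. Hence $|F|\le(2L^3+1)^n(L^2+1)^K$, which again suffices.

*Lower bound.* For $n\ge2$, let $g=\min\{\binom K2,n-1\}$ and $l=\lfloor\sqrt{(n-1)/g}\rfloor$. Take $g$ groups of $l$ points, and assign a different pair of classes to each group. A bit $\beta_i$ selects the label $y_i$ from the pair of its group. Define $\rho(i,j)$ as follows:

- within a group, it is $\mathbf 1[y_i\ne y_j]$;
- between groups that share a class $a$, it is $\mathbf 1[y_i\ne a]+\mathbf 1[y_j\ne a]$;
- between groups that share no class, it is 1.

This function separates the labeling with threshold $1/2$. Between groups it is affine in the $gl$ bits. So all these functions lie in a fixed linear space of dimension at most $1+gl+g\binom l2\le n$. A basis of this space, padded with zero functions, is the dictionary. It allows $gl-1$ free points, and $gl\ge c_0\min\{n,K\sqrt n\}$.

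For any $n\ge1$, the discrete metric alone allows at least $K/4$ free points. For $K\ge3$, give the fixed point class $K$, and give $\lfloor(K-1)/2\rfloor$ points disjoint pairs of the other classes. For $K=2$, use one free point.

The better construction has at least $c_0\Gamma$ free points, and (11) completes the proof. ∎

## Appendix G: Proof of Theorem 5

*(a)* Let $g$ be the classifier of Theorem 1 with its sample and randomness fixed, and let $\varepsilon$ be its error. Form $U$ independent unlabeled pairs and label each by $g(X)g(X')$. Such a label differs from $YY'$ with probability at most $2\varepsilon$.

Choose $(\theta,c)$ to violate the fewest of these constraints. Comparison with a separating metric shows that the expected fraction violated is at most $2\varepsilon$. Apply (9) with $\nu=n+1$ and $\delta=1/(2U)$. The expected pair error is then at most $6\varepsilon+Cn\ln(2U)/U$. Averaging over $g$ proves (a).

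*(b)* Let $\mathcal X=\{o\}\cup(\{1,\dots,n\}\times\{\pm1\})$. Put $b_r(o,(r,\omega))=b_r((r,\omega),o)=\omega$, and let $b_r$ vanish elsewhere. Let $\varepsilon=\frac12\min\{1,n/N\}$, and draw independent uniform signs $\omega_r$.

Give $o$ mass $1-\varepsilon$ and label $-1$. Give each $(r,\omega_r)$ mass $\varepsilon/n$ and label $+1$. This task is separated by $\theta_r=\omega_r$ and $c=1/2$.

Condition on the sample and the output $(\theta,c)$, and let $u$ be the number of indices $r$ absent from the sample. If $c\le0$, the pair $(o,o)$ is wrong, and it has mass at least $1/4$. If $c>0$, the condition $\theta_r\omega_r>c$ fails with probability at least $1/2$ for each absent $r$. Each failure costs $2(1-\varepsilon)\varepsilon/n\ge\varepsilon/n$.

In both cases the conditional expected pair error is at least $\varepsilon u/(2n)$. Since $\mathbb Eu\ge n/2$, the expected pair error is at least $\varepsilon/4$ for some choice of signs. ∎

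## References

[1] Y. Luo, T. Liu, D. Tao, and C. Xu, "Decomposition based transfer distance metric learning for image classification," *IEEE Trans. Image Process.*, 2014; arXiv:1904.03846.

[2] R. Jin, S. Wang, and Y. Zhou, "Regularized distance metric learning: Theory and algorithm," *NIPS*, 2009.

[3] Q. Cao, Z.-C. Guo, and Y. Ying, "Generalization bounds for metric and similarity learning," *Mach. Learn.*, 2016.

[4] M. Perrot and A. Habrard, "A theoretical analysis of metric hypothesis transfer learning," *ICML*, 2015.

[5] Y. Shi, A. Bellet, and F. Sha, "Sparse compositional metric learning," *AAAI*, 2014.

[6] A. Bellet, A. Habrard, and M. Sebban, "Similarity learning for provably accurate sparse linear classification," *ICML*, 2012.

[7] N. Verma and K. Branson, "Sample complexity of learning Mahalanobis distance metrics," *NIPS*, 2015.

[8] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *Ann. Statist.*, 2008.

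[9] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev, "Optimal sample complexity of contrastive learning," *ICLR*, 2024.

[10] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev, "Optimal VC dimension of contrastive learning with margin," arXiv:2609.38834, 2026.

[11] M.-F. Balcan, A. Blum, and S. Vempala, "A discriminative framework for clustering via similarity functions," *STOC*, 2008.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[15] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021.

[16] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, 1994.

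[17] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.

[18] C. Daskalakis and N. Golowich, "Is efficient PAC learning possible with an oracle that responds 'Yes' or 'No'?" *COLT*, 2024.

[19] M. Hardt, K. Ligett, and F. McSherry, "A simple and practical algorithm for differentially private data release," *NIPS*, 2012.

[20] V. Feldman and T. Steinke, "Calibrating noise to variance in adaptive data analysis," *COLT*, 2018.

[21] B. Barak, M. Hardt, and S. Kale, "The uniform hardcore lemma via approximate Bregman projections," *SODA*, 2009.

[22] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, 2005.

[23] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge Univ. Press, 2014.
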